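\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{To Learn from Biased Reviewers at Every Equilibrium:\\ Announced Policies, Free-Form Messages and Many Quality Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcing platform must rate a service from the reviews of $N$ users, each of whom secretly wants the rating to be as high or as low as possible. Hao and Duan obtained a worst-equilibrium loss of order $2^{-N}$ for two quality levels, exact observations, equally likely biases, and symmetric deterministic policies with two messages. As in their calculations, we let the platform know the users' policies and respond by Bayes' rule. We allow free-form messages and study all profiles, including randomized and asymmetric ones, from which no single user gains by deviating. For binary observations that are monotone in quality and possibly noisy, we find a dominant policy and the exact worst-equilibrium loss. For Hao and Duan's parameters, this loss is strictly below theirs for every $N$. For any finite number $K$ of exactly observed levels and a common bias probability, we prove that the worst loss decays exponentially in $N$, with an exponent bounded away from zero independently of $K$. If each user can revise the policies of his two bias types together, we also obtain a stretched-exponential bound uniform in $K$, and bounds for monotone noisy observations and for colluding groups.
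\end{abstract}

\section{Introduction}

Review and navigation platforms depend on anonymous reports that they cannot verify. Many reporters have a stake in the result. A promoter wants a high rating and a competitor wants a low one, whatever the true quality is, and the platform cannot tell them apart.

Hao and Duan \cite{HD} modeled this as a game between $N$ users with hidden extreme biases and a Bayesian platform. The service is low or high, with probabilities $p_L,p_H$ and mean qualities that differ by $\Delta$. Their main theorem \cite[Theorem~1]{HD} gives the worst loss among four equilibria as
\begin{equation}\label{eq:HD}
\bar L_{\rm HD}=\frac{p_Hp_L\Delta^2}{\min\{p_H+2^Np_L,\;p_L+2^Np_H\}}.
\end{equation}
The proof enumerates 16 symmetric deterministic profiles, under exact observation and equally likely biases. For $N\ge2$, unequal bias probabilities are treated numerically. Two equilibria are exhibited for three levels, while more levels and collusion are left open.

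Work on mechanism design obtains a truthful equilibrium from biased sources through a committed receiver or a mediator (e.g., \cite{GMP,AGT,KNPW,HD2}). Our platform has neither device, and we bound its worst equilibrium. Since policies are known to the platform, our game is one of competitive Bayesian persuasion \cite{GK}. There, Ravindran and Cui \cite{RC} obtain full revelation at every equilibrium for typical zero-sum preferences. Our users' biases are private, and their game is not zero-sum. Farokhi et al.\ \cite{FTL} construct affine equilibria for Gaussian sensors with private biases. With one user, our problem is a case of the disclosure problem of Rayo and Segal \cite{RS}, and it is closely related to insider trading \cite{RV,KX}. We borrow the pooling pattern of \cite{RS} and the marginal payoff that appears in \cite{RV,KX}. Our contribution is to show what they imply for a crowd.

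All of our guarantees concern announced policies and independent biases, with an unrestricted message set. The main results are these.
\begin{itemize}
\item \emph{Exact loss for binary observations:} Suppose a good observation is strictly more likely at higher levels. It is then dominant to disclose favorable news and otherwise stay silent, and this policy determines the worst loss over all equilibria (Theorem~\ref{thm:binary}). Users may differ in accuracy and bias probability. For the parameters of \eqref{eq:HD}, the loss falls to $p_Hp_L\Delta^2/2^N$.

\item \emph{Exponential learning for any number of levels:} With $K$ exactly observed levels and a common bias probability, every equilibrium has exponentially small loss (Theorem~\ref{thm:levels}). For equally likely biases, the exponent of the worst loss lies between $1/18$ and $\ln2$ for every $K$. The proof uses two deviations per level and no enumeration.

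\item \emph{Fine scales, noise and collusion:} When users may revise both bias types' rules together, the loss under exact observation is $\Delta^2e^{-\Omega(N^{1/3})}$, uniformly in $K$ and the prior. It is exponentially small under noisy observations whose mean score strictly increases with the level (Theorem~\ref{thm:exante}). Under collusion, the number of groups replaces $N$, up to a constant (Proposition~\ref{prop:groups}).
\end{itemize}

Section II sets up the game, and Section III relates it to \cite{HD} through two benchmarks. Sections IV and V treat binary observations and many levels. Section VI covers collusion, and Section VII concludes. The appendices contain the proofs.

\section{System Model and Problem Formulation}

\subsection{System Model}

The service has level $S\in\{1,\dots,K\}$, where $K\ge2$ and $\Pr(S=k)=p_k>0$. Given $S=k$, its state $\theta$ has finite variance and mean $\mu_k$, with $\mu_1<\dots<\mu_K$. We write $\mu=\mu_S$ and $\Delta=\mu_K-\mu_1$. When $K=2$, the levels are also called $L$ and $H$.

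User $i$ has an observation $x_i$ in a finite set. Given $S$, the variables $\theta,x_1,\dots,x_N$ are independent. Observation is \emph{exact} if $x_i=S$ for all $i$.

The user's private bias is positive ($B_i=1$) with probability $q_i\in(0,1)$, and negative ($B_i=0$) otherwise. Biases are independent of one another and of all the variables above. Put $q_0=\min_i\min\{q_i,1-q_i\}$. A rating $a$ gives user $i$ utility $(2B_i-1)a$ and costs the platform $(a-\theta)^2$.

\subsection{Game Formulation}

Messages are free-form, meaning that they come from a countably infinite set such as the set of all texts. The game has two stages.
\begin{itemize}
\item Stage I: Each user $i$ announces a policy $\sigma_i(\cdot\mid x_i,B_i)$, which may be randomized and uses finitely many messages. The users then draw their messages $m_i$ with independent randomness.
\item Stage II: The platform knows the policies and sees $\mathbf m=(m_1,\dots,m_N)$. It chooses its optimal rating $a=\E[\theta\mid\mathbf m]=\E[\mu\mid\mathbf m]$.
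\end{itemize}

\begin{definition}\label{def:eq}
A policy profile is an \emph{equilibrium} if no bias type $b$ of any user $i$ can raise its expected utility by changing its rule $\sigma_i(\cdot\mid\cdot,b)$, when the platform responds to the changed profile. It is an \emph{ex-ante equilibrium} if no user can raise his unconditional expected utility by changing both rules at once.
\end{definition}

Every ex-ante equilibrium is an equilibrium. The calculations in \cite{HD} also recompute the platform's inference after each deviation. This matters because, with the inference held fixed, babbling is always an equilibrium and the worst loss cannot vanish. Our deviations are by one user, as in \cite[Definition~1 and Appendix~K]{HD}. Appendices B and C of \cite{HD} instead move all users of one bias together. Section III compares the two tests.

\begin{lemma}\label{lem:cov}
The expected utility of each bias type of user $i$, and hence his unconditional expected utility, is a strictly increasing affine function of
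\[
U_i=\Cov(a,B_i)=\E[B_i(a-\mu)].
\]
\end{lemma}

See Appendix A. A user thus gains only by making the platform's error correlate with his bias.

\subsection{Performance Metric: System Loss}

The loss of a profile is the platform's expected cost minus its cost when it knows $S$. This equals $L=\E(a-\mu)^2$. Following \cite{HD}, the \emph{system loss} $\bar L$ is the supremum of $L$ over equilibria.

\section{Two Benchmarks with Two Messages}

In this section only, users are limited to two messages. We take the parameters of \eqref{eq:HD}: $K=2$, exact observation and $q_i=1/2$.

\subsection{Benchmark 1: Deviations by One User}

In the first profile of \cite[Table~I]{HD}, positive users are honest and negative users always send $L$. The other three profiles arise by renaming the messages, by exchanging both the levels and the biases, or by doing both.

\begin{lemma}\label{lem:b1}
With two messages, these four profiles are equilibria in the sense of Definition~\ref{def:eq}. The system loss with two messages is therefore at least $\bar L_{\rm HD}$.
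\end{lemma}

Appendix B gives the proof. Hence \eqref{eq:HD} remains a valid baseline under our test, and any improvement on it comes from the larger message set.

\subsection{Benchmark 2: Deviations by a Whole Bias Class}

\begin{lemma}\label{lem:b2}
Suppose that all users of the same bias share one rule and deviate together. If rules may be randomized, there are equilibria whose loss stays bounded away from zero as $N\to\infty$.
\end{lemma}

Appendix C gives the proof. Under the class test, the conclusion of \cite[Theorem~1]{HD} therefore depends on excluding randomization. We use Definition~\ref{def:eq} from now on and return to groups in Section VI.

\section{Exact System Loss for Binary Observations}

Let each observation be bad ($x_i=0$) or good ($x_i=1$).

\begin{definition}[Selective Disclosure]
User $i$ reports $x_i$ if $x_i=B_i$. Otherwise he sends a third message, called silence.
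\end{definition}

This resembles Shin's sanitization strategy \cite{Shin}, although nothing is verifiable here. It pools the two types whose news and bias conflict, as in \cite{RS}.

\begin{theorem}\label{thm:binary}
Let $N$, $K$ and the $q_i$ be arbitrary. Suppose every observation is binary, with $\Pr(x_i=1\mid S=k)$ strictly increasing in $k$.
\begin{enumerate}
\item[(i)] Selective disclosure maximizes $U_i$ against any policies of the other users.
\item[(ii)] Let $L_{\rm SD}$ be the loss when all users disclose selectively. Every equilibrium has loss $0$ or $L_{\rm SD}$, and $\bar L=L_{\rm SD}$.
\item[(iii)] For two exactly observed levels,
\begin{equation}\label{eq:exact}
\bar L=\Delta^2\left(\frac1{p_H\prod_i(1-q_i)}+\frac1{p_L\prod_iq_i}\right)^{-1}.
\end{equation}
In particular, if all $q_i=1/2$, then $\bar L=p_Hp_L\Delta^2/2^N<\bar L_{\rm HD}$ for every $N\ge1$.
\end{enumerate}
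\end{theorem}

We prove this in Appendix D. In the last case, $\bar L/\bar L_{\rm HD}\to\min\{p_H,p_L\}\le1/2$, even though $\bar L$ also covers randomized and asymmetric equilibria. For a common bias probability $q$, \eqref{eq:exact} has order $\min\{q,1-q\}^N$, so an unbalanced crowd teaches the platform faster.

Part (ii) also has a simple meaning under noise. If all $q_i=1/2$, silence is independent of the observation. The platform then does exactly as well as if a uniformly random subset of the users reported honestly.

\section{System Loss for Any Number of Quality Levels}

With $K$ observed levels, each bias type has $K^K$ deterministic rules even if it uses only $K$ messages. This is the obstacle noted in \cite[Appendix~L]{HD}. We avoid it by deriving one inequality that all equilibria obey.

\subsection{A Necessary Condition for Equilibrium}

Let $\varepsilon_i=\Pr(B_i=1\mid\mathbf m)$ be the platform's belief about user $i$'s bias.

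\begin{lemma}\label{lem:foc}
Under exact observation, every equilibrium satisfies
\[
\E\big[(\mu-a)(B_i-q_i\varepsilon_i)\one\{S=k\}\big]\le0\qquad\text{for all $i$ and $k$.}
\]
\end{lemma}

Appendix E derives this from two small deviations. A positive user could reveal the level through an unused message, and a negative user could imitate a positive one.

For a common $q$, the average of $B_i-q\varepsilon_i$ over the users is close to $q(1-q)>0$, except with exponentially small probability. Thus the top level can only rarely be confused with lower ones. The same reasoning then applies to the next level, and so on down the scale.

\subsection{Exponential Learning at Every Equilibrium}

\begin{theorem}\label{thm:levels}
Suppose observation is exact and $q_i=q$ for all $i$. Put $v=q(1-q)$. For every $K$, every prior, every $N$ and every $\gamma\in(0,v)$,
\begin{equation}\label{eq:upper}
\bar L\le\Delta^2\min\left\{2\gamma^{1-K}e^{-8N(v-\gamma)^2/9},\ \frac9{4vN}\right\}.
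\end{equation}
For $N\ge2$, the profile $m_i=S+B_i$ is an ex-ante equilibrium, with loss
\begin{equation}\label{eq:ladder}
\sum_{k=1}^{K-1}(\mu_{k+1}-\mu_k)^2\left(\frac1{p_kq^N}+\frac1{p_{k+1}(1-q)^N}\right)^{-1}.
\end{equation}
Consequently, for fixed levels and prior,
\[
\frac{8v^2}9\le\liminf_{N\to\infty}\frac{-\ln\bar L}N\le\limsup_{N\to\infty}\frac{-\ln\bar L}N\le\ln\frac1{q_0}.
\]
\end{theorem}

The proof is in Appendix F. Exponential learning at the worst equilibrium thus holds for every finite number of levels, and neither bound on the exponent involves $K$. The second bound in \eqref{eq:upper} is a quantitative use of the classical fact that a posterior mean cannot be unbiased unless it is exact (see \cite{BB}).

\subsection{Fine Scales and General Noisy Observations}

The factor $\gamma^{1-K}$ is large when the quality scale is fine. We can say more about ex-ante equilibria.

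\begin{theorem}\label{thm:exante}
For any prior and any $q_1,\dots,q_N$, the loss of every ex-ante equilibrium obeys the following bounds.
\begin{enumerate}
\item[(i)] Under exact observation, $L\le2\Delta^2\exp\big(-q_0^2N/(2\lceil\log_2K\rceil^2)\big)$.
\item[(ii)] Under exact observation, $L\le2\Delta^2\exp\big(-(q_0^2N)^{1/3}/8\big)$, whatever $K$ is.
\item[(iii)] Suppose each user has a score $g_i(x_i)\in[0,1]$ whose conditional mean rises by at least $\delta>0$ from each level to the next. Then $L\le2\Delta^2\exp(-q_0^2\delta^2N/2)$.
\end{enumerate}
\end{theorem}

Appendix G contains the proof. By selectively disclosing one well-chosen bit, each user can secure a payoff proportional to the platform's mean absolute error. The error must then correlate with $N$ independent biases at once, which forces it to be rare. This last step is the level-one inequality, also known as Chang's inequality (see \cite{IMR}).

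Theorems~\ref{thm:binary} and~\ref{thm:levels} supply ex-ante equilibria in their settings. For general observations in (iii), we do not claim that one exists with finitely many messages. One may instead fix a finite alphabet of at least three messages and let each user draw his policy at random and publish the draw. Payoffs are continuous (Appendix A), so an equilibrium exists by Glicksberg's theorem for continuous games with compact metric strategy sets \cite{Gl}. The proof of (iii) applies to it, with the draws counted as parts of the messages.

\section{Extension to Colluding Users}

Now partition the users into $M$ known groups of arbitrary sizes. Each group pools its members' observations and biases. It announces a joint policy to maximize the sum of their unconditional expected utilities.

\begin{proposition}\label{prop:groups}
At every profile from which no group gains by deviating, the three bounds of Theorem~\ref{thm:exante} hold under their respective assumptions, with $N$ replaced by $M/36$.
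\end{proposition}

See Appendix H. The platform therefore learns whenever there are many separate groups, even if one of them contains most of the users.

\section{Conclusion}

We studied learning from extremely biased users who announce their policies and may send free-form messages. For monotone binary observations we found the exact worst-equilibrium loss, which improves \eqref{eq:HD}. For any finite number of exactly observed levels and a common bias probability, we proved exponential learning at every equilibrium.

Two questions remain open. We have not determined the exact exponent in Theorem~\ref{thm:levels} for $K\ge3$. We also do not know whether the power $N^{1/3}$ in Theorem~\ref{thm:exante}(ii) can be raised uniformly in $K$.

\appendices

\section{Proof of Lemma~\ref{lem:cov} and Payoff Formulas}

Throughout the appendices we rescale so that $\mu_1=0$ and $\mu_K=1$. This divides losses by $\Delta^2$. We use Hoeffding's lemma \cite{Ho} in the form $\E e^{\lambda(B_i-q_i)}\le e^{\lambda^2/8}$ for all real $\lambda$.

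Under every profile, $\E a=\E\mu$ and $\E[B_i\mu]=q_i\E\mu$. Hence the two expressions for $U_i$ agree, and
\[
\E[a\mid B_i=1]=\E\mu+\frac{U_i}{q_i},\qquad \E[-a\mid B_i=0]=-\E\mu+\frac{U_i}{1-q_i}.
\]
This proves the lemma.

For a message profile $\mathbf m$, let $A$ and $C$ be the probabilities of the events $\{\mathbf m,B_i=1\}$ and $\{\mathbf m,B_i=0\}$. Let $\tilde A$ and $\tilde C$ be the integrals of $\mu$ over these events. Then $a=(\tilde A+\tilde C)/(A+C)$, and $\mathbf m$ contributes
\begin{equation}\label{eq:cell}
Aa-\tilde A=\frac{A\tilde C-\tilde AC}{A+C}
\end{equation}
to $U_i$. The modulus of \eqref{eq:cell} is at most $\min\{A,C\}$. So a message used by only one bias type contributes nothing, and $U_i$ is continuous in the policies on any fixed finite alphabet.

Next suppose that user $i$ draws his message from $B_i$ and a bit $x$, and that the platform also sees a variable $y$, with $B_i$ independent of $(S,x,y)$. Define
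\begin{gather*}
\alpha_x(m)=q_i\sigma_i(m\mid x,1),\qquad \beta_x(m)=(1-q_i)\sigma_i(m\mid x,0),\\
r_y=\Pr(y,x=1),\qquad s_y=\Pr(y,x=0),\\
c_y=s_y\E[\mu\one\{y,x=1\}]-r_y\E[\mu\one\{y,x=0\}]=\Pr(y)^2\Cov(\mu,x\mid y).
\end{gather*}
At $(m,y)$, the numerator in \eqref{eq:cell} expands to $c_y(\alpha_0\beta_1-\alpha_1\beta_0)$. Therefore
\begin{equation}\label{eq:bin}
U_i=\sum_m(\alpha_0\beta_1-\alpha_1\beta_0)\,w(\alpha_1+\beta_1,\alpha_0+\beta_0),\qquad
w(u,t)=\sum_{y:\,c_y\ne0}\frac{c_y}{r_yu+s_yt},
\end{equation}
where the first sum runs over the messages in use. Note that $c_y\ne0$ implies $r_y,s_y>0$.

\section{Proof of Lemma~\ref{lem:b1}}

By symmetry it suffices to treat the first profile, for every prior. Apply \eqref{eq:bin} with $x=\one\{S=H\}$ and with $y$ the other users' messages. Then $c_y\ge0$.

If the positive type deviates, only message $L$ can contribute. Its contribution is
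\[
\tfrac12(\alpha_0-\alpha_1)\,w(\alpha_1+\tfrac12,\alpha_0+\tfrac12)\le\tfrac12\alpha_0\,w(\tfrac12,\alpha_0+\tfrac12).
\]
The right side is nondecreasing in $\alpha_0$. So honesty, which has $\alpha_0=1/2$ and $\alpha_1=0$, is optimal.

If the negative type deviates, put $u=\beta_1(L)$ and $t=\beta_0(H)$, both in $[0,1/2]$. Then $2U_i=u\,w(u,1-t)-t\,w(1-u,t)$. Fix $y$ with $c_y>0$, and put $s=s_y/(r_y+s_y)$ and $P=(1-s)u+s(1-t)\in(0,1)$. The term of $y$ is a fixed positive multiple of
\[
f=\frac uP-\frac t{1-P}.
\]
Without a deviation, $u=1/2$, $t=0$ and $f=1/(1+s)$.

If $P\ge1/2$, then $f\le(u-t)/P\le1/(1+s)$, since the last inequality is equivalent to $2su-t\le s$. If $P<1/2$, then
\[
1-f=\frac{s(1-t-u)}P+\frac t{1-P}\ge s(1-2t)+t\ge\min\{s,\tfrac12\}\ge\frac s{1+s}.
\]
No deviation is profitable in either case. The largest of the four losses is \eqref{eq:HD}, by \cite[Theorem~1]{HD}. \qed

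\section{Proof of Lemma~\ref{lem:b2}}

Under a symmetric profile, both classes maximize $U=\Cov(a,B_1)$. This is a continuous function on a compact set of policies, and any maximizer is an equilibrium. By the Cauchy--Schwarz inequality,
\[
NU=\E\Big[(a-\mu)\sum_i(B_i-\tfrac12)\Big]\le\tfrac12\sqrt{NL}.
\]
It therefore suffices to find policies with $\liminf_N\sqrt N\,U>0$.

For $N\ge4$, let user $i$ send $H$ with probability $\frac14+\frac12B_i\pm\frac1{2\sqrt N}$, with the plus sign at the high level. Code the messages as $0$ and $1$, and put $\xi=(2\sum_im_i-N)/\sqrt N$. The rating is increasing in $\xi$. Given $S$, the conditional mean of $B_i$ given $\mathbf m$ is affine in $m_i$, with slope $(1/8)/\Var(m_i\mid S)\ge1/2$. Since $B_i$ is independent of $S$, we obtain
\[
NU\ge\tfrac12\E\,\Cov\Big(a,\sum_im_i\,\Big|\,S\Big)=\tfrac14\sqrt N\;\E\,\Cov(a,\xi\mid S).
\]
Given $S$, the variable $\xi$ has bounded second moments and converges in law to a normal variable with mean $\pm1$ and variance $1$. The log-likelihood ratio of the messages is $(2+o(1))\xi$. So $a$, as a function of $\xi$, converges locally uniformly to a bounded, strictly increasing logistic function. Both conditional covariances thus have positive limits. \qed

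\section{Proof of Theorem~\ref{thm:binary}}

Fix $i$, write $q=q_i$, and let $y$ be the other users' messages. Put $\rho(k)=\Pr(x_i=1\mid S=k)$. Conditional independence gives $c_y=\Pr(y)^2\Cov(\mu_S,\rho(S)\mid y)$. Both functions of $S$ are strictly increasing. Hence $c_y\ge0$, with equality only if $y$ determines $S$.

\emph{Part (i).} Let $V(u,t)=ut\,w(u,t)$, with $V=0$ if $ut=0$. Each function
\[
\frac{ut}{r_yu+s_yt}=\Big(\frac{r_y}t+\frac{s_y}u\Big)^{-1}
\]
is homogeneous of degree one and concave. On the positive quadrant it is strictly concave except along rays from the origin. Since $w$ is nonincreasing in both arguments, \eqref{eq:bin} gives
\begin{equation}\label{eq:dom}
U_i\le\sum_mV(\beta_1(m),\alpha_0(m))\le V(1-q,q).
\end{equation}
Selective disclosure attains $V(1-q,q)$.

\emph{Part (ii).} By (i), selective disclosure by all users is an equilibrium. Consider any equilibrium with positive loss. For each user $i$, some $y$ fails to determine $S$. So $w$ is positive and strictly decreasing in both arguments. We determine the user's policy in three steps.

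First, let the positive type send an unused message whenever $x_i=1$. Each old term of \eqref{eq:bin} becomes $\alpha_0\beta_1w(\beta_1,\alpha_0+\beta_0)$, read as $0$ if $\alpha_0\beta_1=0$. No term falls. A term rises strictly if $\alpha_1>0$ and either $\beta_0>0$ or $\alpha_0\beta_1>0$. The negative type has the mirror deviation at $x_i=0$. Hence every message satisfies
\begin{equation}\label{eq:supp}
\alpha_1>0\ \Rightarrow\ \beta_0=\alpha_0\beta_1=0,\qquad\quad
\beta_0>0\ \Rightarrow\ \alpha_1=\alpha_0\beta_1=0.
\end{equation}
In particular, $\alpha_1\beta_0=0$ for every message.

Second, suppose some message has $\beta_1>0$ and $\alpha_0=0$. Its term is zero, and stays zero if its mass $\beta_1$ is removed. The negative type can move this mass to a message with $\alpha_0>0$. The term there is $\alpha_0\beta_1w(\alpha_1+\beta_1,\alpha_0+\beta_0)$, which strictly increases in $\beta_1$. This contradicts equilibrium. Together with the mirror argument, it shows that $\alpha_0$ and $\beta_1$ have the same support. By \eqref{eq:supp}, this support and the supports of $\alpha_1$ and $\beta_0$ are pairwise disjoint.

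Third, we now have $U_i=\sum_mV(\beta_1,\alpha_0)$. The positive type can obtain $V(1-q,q)$ by choosing $\alpha_0=q\beta_1/(1-q)$. So equality holds in \eqref{eq:dom}, and strict concavity forces $\alpha_0/q=\beta_1/(1-q)$.

The user's messages therefore fall into three classes, and the class is determined exactly as in selective disclosure. Given the class, the message is independent noise. This holds for every user, so the loss is $L_{\rm SD}$.

\emph{Part (iii).} The level is revealed unless everyone is silent. Total silence occurs together with $H$ with probability $u=p_H\prod_i(1-q_i)$, and together with $L$ with probability $t=p_L\prod_iq_i$. The loss is $ut/(u+t)$, which gives \eqref{eq:exact}. The comparison with \eqref{eq:HD} holds because both expressions in its denominator are less than $2^N$. \qed

\section{Proof of Lemma~\ref{lem:foc}}

Fix $i$ and $k$, and write $I=\one\{S=k\}$. At a message profile of positive probability, $\varepsilon_i=A/(A+C)$. Suppose mass is added to this profile at level $k$ and bias $b$. The rating changes at rate $(\mu_k-a)/(A+C)$, so \eqref{eq:cell} changes at rate
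\begin{equation}\label{eq:marg}
b(a-\mu_k)+\varepsilon_i(\mu_k-a)=(\mu_k-a)(\varepsilon_i-b).
\end{equation}

Let the positive type, at level $k$, switch to an unused message with probability $t$. The new message contributes nothing. Each old profile loses mass $t\Pr(\mathbf m,S=k,B_i=1)$. The right derivative of $U_i$ at $t=0$ cannot be positive, so \eqref{eq:marg} gives
\begin{equation}\label{eq:f1}
\E[(\mu-a)(1-\varepsilon_i)B_iI]\le0.
\end{equation}

Next let the negative type, at level $k$, use the positive type's message distribution with probability $t$. The mass at $(\mathbf m,S=k,B_i=0)$ changes by
\[
t\Big[\frac{1-q_i}{q_i}\Pr(\mathbf m,S=k,B_i=1)-\Pr(\mathbf m,S=k,B_i=0)\Big].
\]
Only profiles of positive probability are affected, so \eqref{eq:marg} applies with $b=0$. Multiplying the derivative by $q_i$ gives
\begin{equation}\label{eq:f2}
\E[(\mu-a)\varepsilon_i(B_i-q_i)I]\le0.
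\end{equation}
The sum of \eqref{eq:f1} and \eqref{eq:f2} is the claim. \qed

\section{Proof of Theorem~\ref{thm:levels}}

Reversing the order of the levels and exchanging the biases if necessary, we may assume $q\le1/2$. Fix an equilibrium and define
\[
Z=\frac1N\sum_i(B_i-q\varepsilon_i)\in[-\tfrac12,1],\qquad \xi=\frac1N\sum_i(B_i-q).
\]
Averaging Lemma~\ref{lem:foc} over the users gives
\begin{equation}\label{eq:Z}
\E[(\mu-a)Z\one\{S=k\}]\le0\qquad\text{for every }k.
\end{equation}

\emph{Concentration of $Z$.} We have $Z-v=\xi-q\E[\xi\mid\mathbf m]$. This is a convex combination of $(1+q)\xi$ and $-(1+q)\E[\xi\mid\mathbf m]$. Since $1+q\le3/2$, Jensen's inequality and Hoeffding's lemma give
\[
\E(Z-v)^2\le\frac{9v}{4N},\qquad \E e^{\lambda(Z-v)}\le e^{9\lambda^2/(32N)}\quad(\lambda\in\mathbb R).
\]
By the Chernoff bound,
\[
\eta:=\Pr(Z<\gamma)\le e^{-8N(v-\gamma)^2/9}.
\]

\emph{The bound without $K$.} Multiply \eqref{eq:Z} by $\mu_k\ge0$ and sum over $k$. Since $\E[\mu(\mu-a)]=L$ and $\mu\le1$,
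\[
vL\le\E[\mu(\mu-a)(v-Z)]\le\sqrt L\,\sqrt{9v/(4N)}.
\]
Thus $L\le9/(4vN)$.

\emph{The exponential bound.} Draw $S'$ from the posterior of $S$ given $\mathbf m$, conditionally independently of everything else, and put $\mu'=\mu_{S'}$. The pair $(S,S')$ is exchangeable. Define
\[
D_k=\E[(\mu-\mu')_+\one\{S\ge k\}],\qquad\text{so that }D_{K+1}=0.
\]
Because $Z$ is a function of the biases and messages, we may replace $a$ by $\mu'$ in \eqref{eq:Z}. Summing over the levels from $k$ to $K$ yields
\[
\E[(\mu-\mu')_+Z\one\{S\ge k\}]\le\E[(\mu'-\mu)_+Z\one\{S\ge k\}].
\]
On the left, $Z\ge\gamma-\one\{Z<\gamma\}$ and $(\mu-\mu')_+\le1$. So the left side is at least $\gamma D_k-\eta$.

On the right, $Z\le1$, and $\mu'>\mu$ with $S\ge k$ implies $S'\ge k+1$. By exchangeability, the right side is at most $D_{k+1}$.

Hence $D_k\le(D_{k+1}+\eta)/\gamma$. Iterating from $k=K$ down to $k=2$, and using $\gamma<1/4$, we get
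\[
L=\tfrac12\E(\mu-\mu')^2=\E\big[(\mu-\mu')_+^2\big]\le D_2\le\eta\sum_{j=1}^{K-1}\gamma^{-j}\le2\gamma^{1-K}\eta.
\]
This proves \eqref{eq:upper}.

\emph{The profile $m_i=S+B_i$.} Let $N\ge2$. The messages $y$ of the users other than $i$ leave either one possible level or two adjacent levels $k,k+1$. In the first case, $y$ contributes zero to $U_i$ under any policy.

In the second case, the contribution has the form \eqref{eq:bin} for that single $y$, with $x=\one\{S=k+1\}$. On these two levels, $S+B_i$ is selective disclosure with $k+1$ as silence. By \eqref{eq:dom}, it maximizes the contribution. The policy is thus optimal for every $y$ at once, so the profile is an ex-ante equilibrium.

The platform is uncertain only when all messages equal $k+1$ for some $1\le k\le K-1$. This occurs together with level $k$ with probability $p_kq^N$, and together with level $k+1$ with probability $p_{k+1}(1-q)^N$. This gives \eqref{eq:ladder}, which is at least a positive constant times $q_0^N$. The upper bound on the exponent follows. For the lower bound, let $N\to\infty$ and then $\gamma\to0$ in \eqref{eq:upper}. \qed

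\section{Proof of Theorem~\ref{thm:exante}}

Fix an ex-ante equilibrium and put $R=\E|a-\mu|$. Then $L\le R$, and we may assume $R>0$.

\emph{Step 1: Large payoffs force a small error.} We claim that, for $c>0$,
\begin{equation}\label{eq:chang}
U_i\ge cR\ \text{ for all }i\quad\Longrightarrow\quad R\le2e^{-2c^2N}.
\end{equation}
Let $W=\sum_i(B_i-q_i)$, and let $\E^*$ be expectation under the density $|a-\mu|/R$, which is at most $1/R$. Then
\[
NcR\le\sum_iU_i=\E[(a-\mu)W]\le R\,\E^*|W|.
\]
For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
\[
e^{\lambda cN}\le\E^*e^{\lambda|W|}\le\frac2R\,e^{\lambda^2N/8}.
\]
Taking $\lambda=4c$ proves \eqref{eq:chang}.

\emph{Step 2: A payoff that each user can secure.} Fix $i$, and let $y$ be the other users' messages. In the rest of this appendix, primes denote a conditionally independent copy given $y$. Put $G=\E|\mu-\mu'|$.

We first show that $G\ge R$. Let $F_y$ and $F_{\mathbf m}$ be the conditional distribution functions of $\mu$. Since $F_y=\E[F_{\mathbf m}\mid y]$, concavity gives
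\[
G=2\int_0^1\E[F_y(1-F_y)]\ge2\int_0^1\E[F_{\mathbf m}(1-F_{\mathbf m})].
\]
The right side is the mean distance between two independent posterior draws given $\mathbf m$. By Jensen's inequality it is at least $R$.

Now let the user compute a label $z$ and a bit $x$ from his observation, possibly at random but without using his bias. Assume that $\Cov(\mu,x\mid y,z)\ge0$ always. He sends $z$ together with the selective disclosure of $x$. Apply \eqref{eq:bin} with $(y,z)$ in place of $y$. Since this deviation is not profitable,
\begin{align}
U_i&\ge\sum_{y,z}\frac{q_i(1-q_i)\,c_{y,z}}{(1-q_i)r_{y,z}+q_is_{y,z}}
\ge\min\{q_i,1-q_i\}\sum_{y,z}\frac{c_{y,z}}{\Pr(y)}\nonumber\\
&=\min\{q_i,1-q_i\}\;\E\big[(\mu-\mu')\one\{z=z',\,x=1,\,x'=0\}\big].\label{eq:secure}
\end{align}
The second inequality uses $r_{y,z}+s_{y,z}\le\Pr(y)$.

\emph{Step 3: Choice of the bit.} For (i) and (ii), assign each level a string of $n$ bits, lexicographically nondecreasing in the level. For $1\le j\le n$, let $z$ be the first $j-1$ bits and let $x$ be bit $j$. Given $z$, the bit $x$ is nondecreasing in the level, so \eqref{eq:secure} applies. Two distinct strings first differ at exactly one position. Averaging over $j$ therefore gives
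\begin{equation}\label{eq:tree}
U_i\ge\frac{q_0}{2n}\,\E\big[|\mu-\mu'|\,\one\{\text{the strings of $S$ and $S'$ differ}\}\big].
\end{equation}

For (i), take distinct strings with $n=\lceil\log_2K\rceil$. Then $U_i\ge q_0R/(2n)$, and \eqref{eq:chang} gives the bound.

For (ii), put $t=(q_0^2N)^{1/3}$. The bound is trivial if $t<2$. Otherwise take $n=\lceil t/2\rceil\le t$, and use the first $n$ binary digits of $\mu_k$, writing $1$ as $0.11\ldots$. Levels with the same string have means within $2^{-n}$. So \eqref{eq:tree} gives $U_i\ge q_0(R-2^{-n})/(2n)$.

If $R\le2^{1-n}$, then $R\le2e^{-t/8}$. If not, then $U_i\ge q_0R/(4n)$ for all $i$, and \eqref{eq:chang} gives $R\le2e^{-t^3/(8n^2)}\le2e^{-t/8}$.

For (iii), take $z$ constant and set $x=1$ with probability $g_i(x_i)$. Put $\rho(k)=\E[g_i(x_i)\mid S=k]$. Then $\Cov(\mu,x\mid y)=\Cov(\mu,\rho(S)\mid y)\ge0$. By exchangeability, the expectation in \eqref{eq:secure} equals
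\[
\E\big[(\mu-\mu')\rho(S)(1-\rho(S'))\big]=\tfrac12\E\big[(\mu-\mu')(\rho(S)-\rho(S'))\big]\ge\tfrac12\delta G.
\]
Apply \eqref{eq:chang} with $c=q_0\delta/2$. \qed

\section{Proof of Proposition~\ref{prop:groups}}

For a group $J$, put $W_J=|J|^{-1/2}\sum_{i\in J}(B_i-q_i)$. As in Lemma~\ref{lem:cov}, the group maximizes $\Cov(a,W_J)=\E[(a-\mu)W_J]$. The $M$ variables $W_J$ are independent and satisfy $\E e^{\lambda W_J}\le e^{\lambda^2/8}$. So \eqref{eq:chang} holds for these payoffs, with $M$ in place of $N$.

Let $s^2=\E W_J^2\in[q_0/2,1/4]$. Expanding the fourth moment gives $\E W_J^4\le3s^4+s^2\le2s^2$. By H\"older's inequality,
\[
\E|W_J|\ge\frac{s^3}{(\E W_J^4)^{1/2}}\ge\frac{s^2}{\sqrt2}\ge\frac{q_0}3.
\]

Put $B=\one\{W_J>0\}$ and $\pi=\Pr(B=1)\in(0,1)$. Let one member use a deviation from Appendix G with $B$ in place of his bias, while the other members send constants. Here $y$ consists of the other groups' messages. The resulting rating is independent of $W_J$ given $B$, so
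\[
\Cov(a,W_J)=\big(\E[W_J\mid B=1]-\E[W_J\mid B=0]\big)\Cov(a,B)=\frac{\E|W_J|}{2\pi(1-\pi)}\Cov(a,B).
\]
The group therefore secures \eqref{eq:secure} with the coefficient
\[
\frac{\E|W_J|\,\min\{\pi,1-\pi\}}{2\pi(1-\pi)}\ge\frac{q_0}6.
\]
Step 3 of Appendix G now applies with $q_0/6$ in place of $q_0$ and $M$ in place of $N$. Each bound depends on these two quantities only through $q_0^2N$, which becomes $q_0^2M/36$. \qed

\end{document}
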